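# Asymptotically Bayes-Optimal Restoration by Joint Posterior Maximization for a Class of Random Polynomial Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems whose prior is a nonlinear polynomial decoder with independent Gaussian coefficients, applied to a uniform latent vector on a sphere. The latent and image dimensions grow proportionally. The measurement operator is deterministic, with bounded and asymptotically convergent spectrum, and it may be rank-deficient. Under an explicit condition on the decoder alone, we prove that joint image-latent posterior maximization computes the posterior mean asymptotically, when the coupling parameter and the latent radius are tuned by one scalar equation. The condition holds for every decoder of degree two with a nonzero linear part. A continuation scheme started at the latent origin converges to this estimate at a dimension-free linear rate. Under a stronger condition, which still covers degree two, the limit is the global joint MAP estimator on the tuned latent sphere. In contrast, if the decoder is noiseless and sufficiently expansive, every estimator confined to its range is strictly suboptimal, including the usual image-space and latent-space MAP estimators.

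## 1 Introduction

We wish to estimate an image $x^*\in\mathbb R^d$ from $y=Ax^*+\sigma n$, where $A$ is known and $n$ is standard Gaussian noise. In interpolation, deblurring or super-resolution, the data term
$$F(x,y)=\frac{1}{2\sigma^2}\|Ax-y\|^2$$
is typically not strongly convex, and a prior is needed. When the prior comes from a decoder $G:\mathbb R^l\to\mathbb R^d$, the posterior mean has the least mean squared error, but practical methods minimize a nonconvex energy instead. One would like to know whether this energy can be minimized, and how much accuracy is lost by doing so.

**Optimization guarantees.** Bora et al. [5] proposed to optimize over the latent variable. Global guarantees are known for random ReLU networks with Gaussian measurements [16], and under restricted isometry or restricted strong convexity conditions [12, 17, 27]. These results bound the error without comparing it with the Bayes risk.

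**Bayes risk of random models.** Message passing algorithms for random multilayer priors have an exact asymptotic description when the measurement matrix is also random [19, 24]. For the decoders considered here and $A=I$, Fyodorov [11] analyzed least squares by the replica method. Bereyhi et al. [4] used that method for Bayesian inference with binary latent variables. Montanari and Subag [23] studied algorithms for such random systems without a planted signal.

**Posterior means by optimization.** Suitably designed convex estimators can attain the Bayes risk in log-concave regression [1]. In $\mathbb Z_2$-synchronization, a minimizer of the Thouless–Anderson–Palmer (TAP) free energy [26] approximates the posterior mean [7, 10].

### 1.1 Three MAP estimators

González, Almansa and Tan [13] distinguish three estimators. MAP-$x$ maximizes the posterior of the image, and MAP-$z$ maximizes that of the latent variable. The joint MAP estimator minimizes
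$$J_\beta(x,z)=F(x,y)+\frac\beta2\|x-G(z)\|^2$$
plus a quadratic latent penalty. They prove that the accumulation points of an alternating scheme are stationary, and they approach MAP-$z$ by a continuation $\beta\to\infty$. They leave open how the three estimators compare, and whether global linear convergence is possible without strong convexity of the data term.

### 1.2 Focus of this work

We address both questions in the random model of Section 2. We replace the latent penalty by a spherical constraint, as in PULSE [21], but with a smaller radius than that of the prior. Under Assumptions 1 and 2 below we prove the following.

1. A continuation in $\beta$ and in the radius converges linearly, at a dimension-free rate (Theorem 3).
2. Both components of its limit are asymptotically the posterior means (Theorem 4).
3. Under the stronger condition (2.2), the limit is the global minimizer of the constrained problem (Theorem 5).
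4. For a noiseless decoder with $d/l$ large enough, MAP-$x$ and MAP-$z$ are strictly suboptimal (Theorem 6).

In the setting of item 4, the continuation should therefore stop at a finite $\beta$, even though the true image lies exactly in the range of $G$. We know of no earlier proof that a joint MAP method with a nonlinear decoder attains the Bayes risk.

The proof counts critical points by the Kac–Rice formula, in the spirit of [7, 10, 18, 22]. Its key step identifies the Kac–Rice weight with the density of an explicit Gaussian law. Growing the radius from the origin is an idea of Subag [25], and the information argument in Theorem 4 adapts that of Deshpande, Abbe and Montanari [9].

Section 2 presents the model and the algorithm. Section 3 proves convergence, Section 4 compares the estimators, and Section 5 concludes. The technical proofs are in the appendices.

## 2 From Random Decoders to a Continuation Scheme

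### 2.1 The model

Let $\xi(u)=\sum_{p=1}^Pc_pu^p$ be a nonlinear polynomial with $c_p\ge0$ and $c_1>0$. The decoder is
$$G_i(z)=\sum_{p=1}^P\sqrt{c_p}\,\langle W_i^{(p)},z^{\otimes p}\rangle,\qquad i=1,\dots,d,$$
where all tensor entries are independent standard Gaussians. The $G_i$ are thus independent Gaussian fields with covariance $\xi(\langle z,z'\rangle)$. The decoder is known to the estimator.

Write $S_r=\{z\in\mathbb R^l:\|z\|^2=r\}$. The image is $x^*=G(z^*)+\gamma_0\varepsilon$, where $z^*$ is uniform on $S_1$, $\varepsilon$ is standard Gaussian and $\gamma_0\ge0$. The variables $G,z^*,\varepsilon,n$ are independent. Our latent variable is that of [13] divided by $\sqrt l$. Put $\rho=\xi(1)+\gamma_0^2$.

**Assumption 1.** The eigenvalues $s_1,\dots,s_d$ of $A^TA/\sigma^2$ lie in a fixed interval $[0,\bar s]$. As $l\to\infty$, the measure $l^{-1}\sum_i\delta_{s_i}$ converges weakly to a finite measure $\mu$ with $\mu((0,\bar s])>0$.

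**Assumption 2.** For all $0<u<1$,
$$u(1-u)\left[\frac{\xi''(u)}{\xi'(u)}+\frac{\xi'(u)}{\rho-\xi(u)}\right]<1.\tag{2.1}$$

Assumption 2 does not involve $A$ or $\sigma$. It follows from
$$\xi''(1)\le\xi'(1),\qquad\text{that is,}\qquad \sum_{p\ge3}p(p-2)c_p\le c_1.\tag{2.2}$$
Indeed, (2.2) gives $u\xi''(u)<\xi'(u)$ on $(0,1)$, and convexity gives $\rho-\xi(u)\ge(1-u)\xi'(u)$. There is no restriction on $c_2$.

An event is *overwhelmingly likely* if its probability is at least $1-e^{-cl}$ for some $c>0$ and all large $l$. Constants $c,C$ never depend on $l$.

### 2.2 The continuation scheme

Define
$$T(\Lambda)=\int\frac{s}{1+\Lambda s}\,d\mu(s),\qquad \nu=r-t^2,\qquad U=U(r,t)=\rho-2\xi(t)+\xi(r).$$

**Lemma 1.** *Under Assumptions 1 and 2, there is a unique $q\in(0,1)$ with*
$$\frac q{1-q}=\xi'(q)\,T(\rho-\xi(q)).\tag{2.3}$$
*For $0<r\le q$ there is a unique $t=t(r)\in[r,\sqrt r)$ with*
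$$t^2\xi'(r)=\nu\,\xi'(t)^2\,T(U),\tag{2.4}$$
*and $t(q)=q$. The functions $t(r)/\sqrt r$ and*
$$\gamma^2(r)=U-\nu\xi'(t)/t$$
*extend smoothly in $\sqrt r$ to $[0,\sqrt q]$, with values in $(0,1)$ and $(0,\infty)$ respectively. Moreover $\gamma^2(0)=\rho$.*

The proof is in Appendix A. For $r=1$ and $A=I$, equation (2.4) is Fyodorov's replica-symmetric equation [11].

Set $\beta(r)=1/\gamma^2(r)$, $U_*=\rho-\xi(q)$ and $\beta_*=\beta(q)$. Then
$$\frac1{\beta_*}=\gamma_0^2+\xi(1)-\xi(q)-(1-q)\xi'(q).\tag{2.5}$$
Informally, this is the decoder noise plus the variance that a linearization of $G$ at the posterior mean leaves unexplained.

**Algorithm 1 (joint MAP by continuation).** The parameters are a step $\tau>0$ and a number of stages $N$.

1. Let $x_0=\arg\min_xJ_{\beta(0)}(x,0)$, and let $\omega_0$ be $\nabla G(0)^Tx_0$ normalized to unit length.
2. For $n=1,2,\dots$:
   - set $a_n=\sqrt q\,\min(n/N,1)$, $\beta_n=\beta(a_n^2)$ and $z_n=a_n\omega_{n-1}$;
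   - set $x_n=\arg\min_xJ_{\beta_n}(x,z_n)$;
   - let $\omega_n$ be the normalization of $\omega_{n-1}-\frac\tau l(I-\omega_{n-1}\omega_{n-1}^T)\nabla_zJ_{\beta_n}(x_n,z_n)$.

An iteration costs one linear solve and one forward and backward pass through the decoder.

## 3 Convergence of the Continuation Scheme

### 3.1 Eliminating the image variable

The law of $(G,\varepsilon)$ is invariant under rotations of $\mathbb R^d$, and the algorithm is equivariant. By the singular value decomposition we may therefore assume that the data are
$$Y_i=\sqrt{s_i}\,x_i^*+n_i,\qquad i=1,\dots,d.$$
Coordinates with $s_i=0$ carry independent noise and play no role. For $\gamma^2=1/\beta$ put
$$R_i(z)=Y_i-\sqrt{s_i}\,G_i(z),\qquad g_i=\frac{\sqrt{s_i}\,R_i}{1+\gamma^2s_i},\qquad w_i=\frac{s_i}{1+\gamma^2s_i}.$$
The minimizer of $J_\beta(\cdot,z)$ is $x(z)=G(z)+\gamma^2g$. Up to a constant, the minimum is $l f(z)$, where
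$$f=\frac1{2l}\sum_i\frac{R_i^2}{1+\gamma^2s_i},\qquad \nabla f=-\frac1l\sum_ig_i\nabla G_i,\qquad \nabla^2f=\frac1l\sum_i\left(w_i\nabla G_i\nabla G_i^T-g_i\nabla^2G_i\right).$$

On $S_r$ we always take $\gamma=\gamma(r)$. To $z\in S_r$ we attach
$$t=\langle z,z^*\rangle,\qquad Q=\|g\|^2/l,\qquad\lambda=-\langle z,\nabla f\rangle/r,\qquad \pi(z)=(t/\sqrt r,\;Q,\;\sqrt r\,\lambda).$$
At a critical point of $f$ on $S_r$ we have $\nabla f=-\lambda z$. The spherical Hessian $H$ is the restriction of $\nabla^2f+\lambda I$ to $z^\perp$.

With $t=t(r)$, define
$$\chi(r)=\frac{\nu\xi'(t)}{t\xi'(r)},\qquad Q(r)=T(U),\qquad \lambda(r)=\frac1{\chi(r)}+\big(\chi(r)\xi''(r)-\xi'(r)\big)Q(r).$$
Let $\bar\pi(r)$ be the corresponding value of $\pi$. It is smooth in $\sqrt r$ on $[0,\sqrt q]$. By (2.4),
$$\gamma^2+\chi\xi'(r)=U,\qquad\chi^2\xi'(r)T(U)=\nu,\qquad\chi\xi'(t)T(U)=t.\tag{3.1}$$
At $r=q$ we get $\chi=1-q$ and $\lambda=1+q\xi''(q)/\xi'(q)$.

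**Proposition 2.** *Under Assumptions 1 and 2 there are $\eta,\zeta>0$ with the following property. Fix $r\in(0,q]$, $\delta>0$ and bounded deterministic weights $\phi_i$. It is overwhelmingly likely that every critical point $z$ of $f$ on $S_r$ with $\|\pi(z)-\bar\pi(r)\|\le\eta$ satisfies*
$$\|\pi(z)-\bar\pi(r)\|\le\delta,\qquad\sqrt r\,H\succeq\zeta I,$$
$$\left|\frac1l\sum_i\phi_i\Big[(x_i^*-x_i(z))^2-\frac U{1+Us_i}\Big]\right|\le\delta,\qquad\Big|2f(z)-\frac dl+\frac\nu\chi\Big|\le\delta,\tag{3.2}$$
*where $U,\nu,\chi$ take their values at $t(r)$.*

The proof is in Appendix C. What matters below is that $\eta$ and $\zeta$ do not depend on $r$.

### 3.2 Linear convergence

Let $\hat z$ be the limit of $z_n$, or $z_N$ if there is no limit. Let $\hat x=x(\hat z)$, with $\beta=\beta_*$.

**Theorem 3.** *Under Assumptions 1 and 2 there are $\tau,N,C$ and $\vartheta<1$, depending only on $\xi,\gamma_0,\bar s,\mu$, for which the following holds.*

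1. *It is overwhelmingly likely that $(\hat x,\hat z)$ is a strict local minimizer of $J_{\beta_*}$ on $\mathbb R^d\times S_q$, and that for all $n\ge1$*
$$\|z_n-\hat z\|+\|x_n-\hat x\|/\sqrt l\le C\vartheta^n.$$
2. *In probability, $\langle\hat z,z^*\rangle\to q$ and the multiplier $\lambda$ at $\hat z$ tends to $1+q\xi''(q)/\xi'(q)$.*
3. *For bounded deterministic weights $\phi_i$,*
$$\frac1l\sum_i\phi_i\Big[\mathbb E(x_i^*-\hat x_i)^2-\frac{U_*}{1+U_*s_i}\Big]\to0.$$

In particular, the limit is a stationary point of $J_{\beta_*}+\frac\lambda2\|\sqrt l\,z\|^2$. This is the energy of [13] with a reweighted latent penalty.

*Proof.* Let $\mathcal E$ be the event that $\|\varepsilon\|$, $\|n\|$ and the norms of the $W^{(p)}$, as multilinear forms on $\mathbb R^d\times(\mathbb R^l)^p$, are at most $C\sqrt l$. A net argument shows that $\mathcal E$ is overwhelmingly likely.

On $\mathcal E$, the homogeneous parts of the polynomial $f$ are multilinear forms of bounded norm, Lipschitz in $\gamma^2$. For $\omega\in S_1$ put
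$$\tilde f_a(\omega)=\frac{f(a\omega)-f(0)}a,\qquad \gamma=\gamma(a^2).$$
This function extends to $a=0$. Its derivatives of each fixed order are bounded and Lipschitz in $a$, and $\pi(a\omega)$ is Lipschitz in $(a,\omega)$. Its spherical Hessian is $aH$. Algorithm 1 makes one spherical gradient step on $\tilde f_{a_n}$ at each iteration.

The function $\tilde f_0$ is linear, with minimizer $\omega_0$ and Hessian $\|\nabla f(0)\|I$ there. By Gaussian concentration, the following hold at $z=0$ with overwhelming probability, to any fixed accuracy:

- $Q$ equals $T(\rho)$;
- the component of $-\nabla f(0)$ along $z^*$ equals $c_1T(\rho)$;
- its orthogonal component has squared norm $c_1T(\rho)$.

By (2.4), these are the values that give $\pi=\bar\pi(0)$. Decreasing $\zeta$, we may assume that the Hessian at $\omega_0$ is at least $\zeta$.

We construct critical points $\omega_n^\circ$ of $\tilde f_{a_n}$ inductively, starting from $\omega_0^\circ=\omega_0$. Suppose that $\omega_{n-1}^\circ$ has Hessian at least $\zeta$ and parameters within $\eta/2$ of $\bar\pi(a_{n-1}^2)$. For large $N$, the quantitative implicit function theorem gives a critical point $\omega_n^\circ$ within $C/N$ of it. The parameters of $\omega_n^\circ$ are within $\eta/2+C/N\le\eta$ of $\bar\pi(a_n^2)$. Proposition 2 restores both inductive conditions. It is used only at the $N$ radii of the grid.

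For small $\tau$, the gradient step has a differential of norm at most $1-\tau\zeta$ at $\omega_n^\circ$. Its second derivatives are bounded. So on a ball of fixed radius it reduces the distance to $\omega_n^\circ$ by the factor $\vartheta=1-\tau\zeta/2$. While the iterates stay in these balls, $e_n=\|\omega_n-\omega_n^\circ\|$ satisfies
$$e_n\le\vartheta(e_{n-1}+C/N),\qquad e_0=0.$$
Hence $e_n=O(1/N)$, and the iterates do stay in these balls if $N$ is large. After stage $N$ the target is fixed, and convergence is geometric. Since $J_\beta$ is strictly convex in $x$, statement 1 follows.

Statement 2 follows from Proposition 2 at $r=q$ with arbitrary $\delta$. So does statement 3, because $\|\hat x-x^*\|^2/l$ has bounded second moment. ∎

## 4 Comparison of the Estimators

### 4.1 The joint estimate is the posterior mean

Write $\bar x=\mathbb E[x^*\mid y,G]$ and $\bar z=\mathbb E[z^*\mid y,G]$.

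**Theorem 4.** *Under Assumptions 1 and 2,*
$$\frac1l\mathbb E\|\hat x-\bar x\|^2\to0,\qquad\mathbb E\|\hat z-\bar z\|^2\to0.$$
*The Bayes risks satisfy*
$$\frac1l\mathbb E\|x^*-\bar x\|^2\to\int\frac{U_*}{1+U_*s}\,d\mu(s),\qquad\mathbb E\|z^*-\bar z\|^2\to1-q.$$

*Proof.* Append two blocks of $l$ and $Ml$ pixels, generated from the same $z^*$ with independent weights and noise. Let the precisions of the three blocks move piecewise linearly through
$$(0,0,0),\qquad(s,0,0),\qquad(s+1,1,0),\qquad(s+1,1,1)$$
at times $u=0,1,2,3$. Theorem 3 applies at every $u>0$. Denote its parameters by $\mu_u$, $q_u$ and $U_u=\rho-\xi(q_u)$.

Let $I(u)$ be the mutual information between the enlarged image and its data, given the decoder. Let $\mathrm{mmse}_i(u)$ be the Bayes risk of pixel $i$. The I-MMSE identity [15] states that
$$I'(u)=\tfrac12\sum_i\dot s_i\,\mathrm{mmse}_i(u).$$
Define
$$j(u)=\frac12\int\log(1+sU_u)\,d\mu_u-\frac12\big(q_u+\log(1-q_u)\big),\qquad j(0)=0.$$
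By (2.3) this expression is stationary in $q_u$. Therefore
$$j'(u)=\lim_l\frac1{2l}\sum_i\dot s_i\frac{U_u}{1+U_us_i}.$$
The functions $D_l=j'-I'/l$ are uniformly bounded. Theorem 3 gives $\liminf_lD_l(u)\ge0$ for almost every $u$.

We now bound $I(3)$ from below. Write $q=q_3$ in this paragraph. By the chain rule,
$$I(3)=I(z^*;Y\mid G)+\tfrac12\sum_i\log(1+\gamma_0^2s_i).$$
With probability tending to one, the estimate of Theorem 3 places $z^*$ in a cap of cosine $\sqrt q-o(1)$. This cap has measure $(1-q)^{l/2}e^{o(l)}$, so Fano's inequality gives $I(z^*;Y\mid G)\ge-\frac l2\log(1-q)-o(l)$. With $\Delta=\xi(1)-\xi(q)$, it follows that
$$\limsup_l\int_0^3D_l\le\frac12\int\log\frac{1+sU_3}{1+s\gamma_0^2}\,d\mu_3-\frac q2\le\frac q2\left[\frac{\Delta\,(1+(\bar s+1)\Delta)}{(1-q)\xi'(q)}-1\right].$$
For the second inequality, bound the logarithm by $\Delta(1+s\Delta)s/(1+sU_3)$ and use (2.3). As $M\to\infty$, equation (2.3) forces $q\to1$, and the bound tends to zero.

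On $[1,2]$ the function $D_l$ does not depend on $M$. Fatou's lemma therefore gives $\int_1^{1+h}D_l\to0$ for every $h\in(0,1]$. On this interval $2I'$ is the total Bayes risk of the first two blocks, and it is nonincreasing. Hence
$$\liminf_l\frac1l\sum_{i\le d+l}\mathrm{mmse}_i(1)\ge\lim_{h\downarrow0}\frac2h\int_1^{1+h}j'=\int\frac{U_*}{1+U_*s}\,d\mu+U_*.$$
Theorem 3 gives the matching upper bound for each block, so both blocks attain their bounds. For the first block, this is the claimed image risk.

Return to $q=q_1$. A pixel of the second block is unobserved at time 1, so its risk is
$$\gamma_0^2+\sum_pc_p\,\mathbb E\big\|z^{*\otimes p}-\mathbb E[z^{*\otimes p}\mid y,G]\big\|^2.$$
We have shown that this tends to $U_*=\gamma_0^2+\sum_pc_p(1-q^p)$. The estimator $\hat z^{\otimes p}$ bounds the $p$-th expectation by $1-q^p+o(1)$. Since $c_1>0$, the latent risk tends to $1-q$.

Thus $\hat x$ and $\hat z$ attain the Bayes risks asymptotically. The first two limits follow from the Pythagorean identity for conditional expectations. ∎

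### 4.2 Global optimality

**Theorem 5.** *Under Assumption 1 and (2.2), with probability tending to one, $(\hat x,\hat z)$ is the unique global minimizer of $J_{\beta_*}$ on $\mathbb R^d\times S_q$.*

*Proof.* Fix $t\in[-\sqrt q,\sqrt q]$ and write $z=tz^*+h$, with $h\perp z^*$ and $\|h\|^2=q-t^2$. The fields $G_i(tz^*+h)-G_i(tz^*)$ are independent of $Y$ and $G(tz^*)$. Their covariance is $\xi(t^2+\langle h,h'\rangle)-\xi(t^2)$.

Apply Lemma 8 of Appendix B with $k=\xi'(q)$, $\theta=1-q$, $\Pi=I$, $\Gamma=0$ and $\tilde y_i=R_i(tz^*)/\sqrt{1+\gamma^2s_i}$. Since $\gamma^2+\theta k=U_*$, it is overwhelmingly likely that on this slice
$$2f\ge\frac1l\sum_i\frac{1+s_iU(q,t)}{1+s_iU_*}-\frac{q-t^2}{1-q}-\delta.$$
As $f$ is Lipschitz on $\mathcal E$, a finite net makes this bound uniform in $t$. By (3.2), $2f(\hat z)=d/l-q+o(1)$ in probability. Using (2.3), we obtain
$$f(z)-f(\hat z)\ge\frac1{1-q}\int_t^q\Big(\frac{q\xi'(u)}{\xi'(q)}-u\Big)du-o(1).$$
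Under (2.2), $\xi'(u)/u$ is strictly decreasing on $(0,1)$, so the integral is positive for $0\le t\ne q$. For $t<0$ it is strictly larger than at $|t|$, because $\xi(t)<\xi(|t|)$. All global minimizers therefore have overlap $q+o(1)$ with $z^*$.

Let $z^\circ$ be a global minimizer farthest from $\hat z$, chosen measurably in $(y,G)$. Its risk tends to $1-q$, so Theorem 4 gives $\|z^\circ-\hat z\|\to0$ in probability. The Hessian bound and the bound on third derivatives make $\hat z$ the unique minimizer in a neighborhood of fixed size. Hence $z^\circ=\hat z$. ∎

### 4.3 MAP-$x$ and MAP-$z$ are suboptimal

When $\gamma_0=0$, both MAP-$x$ and MAP-$z$ take values in the range of $G$. This remains true for any latent penalty or constraint.

**Theorem 6.** *Let $\gamma_0=0$, and let Assumptions 1 and 2 hold. There is $K$, depending only on $\xi$, such that if $\lim d/l\ge K$, every estimator $\tilde x$ with values in $G(\mathbb R^l)$ satisfies*
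$$\liminf_l\frac1l\Big(\mathbb E\|\tilde x-x^*\|^2-\mathbb E\|\hat x-x^*\|^2\Big)\ge\frac{T(U_*)}{4\beta_*^2}>0.$$

*Proof.* Constants here depend only on $\xi$. The decoder is a standard Gaussian matrix applied to $\bigoplus_p\sqrt{c_p}\,z^{\otimes p}$. The $p$-th component of a difference of two such vectors lies in the $p$-th tensor power of a plane. It is thus a sum of $2^p$ orthogonal rank-one tensors, and the set of normalized differences has Gaussian width at most $C\sqrt l$.

Gordon's bound [14] says that a Gaussian matrix with $d$ rows stretches all vectors of such a set by at least $\sqrt d-C\sqrt l-o(\sqrt d)$, with probability tending to one. For large $K$ we may therefore assume
$$\|G(z)-G(z')\|\ge\tfrac12\sqrt{c_1d}\,\|z-z'\|\quad\text{on }\mathbb R^l,\qquad \|\nabla^2G(z)\|\le C\sqrt d\quad\text{for }\|z\|\le2.$$

Recall that $\hat x=G(\hat z)+\gamma^2g$ and $\|g\|^2/l\to T_*:=T(U_*)$. By (2.3) and (2.5), the quantities $\gamma^4T_*$ and $q/T_*$ are bounded by a constant. So is $\lambda(q)$.

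Suppose that $\|G(\hat z+h)-\hat x\|\le\gamma^2\|g\|/2$. Then $\|h\|\le3\gamma^2\|g\|/\sqrt{c_1d}\le1$. Since $\nabla G(\hat z)^Tg=l\lambda\hat z$, Taylor's formula gives
$$\tfrac12\gamma^2\|g\|^2\le\langle g,G(\hat z+h)-G(\hat z)\rangle\le l\lambda\sqrt q\,\|h\|+C\sqrt d\,\|g\|\,\|h\|^2.$$
Dividing by $\gamma^2\|g\|^2$ yields $1/2\le C\sqrt{l/d}$, which fails for large $K$.

Thus $\|\tilde x-\hat x\|^2/l\ge\gamma^4T_*/4-o(1)$ in probability. Theorem 4 and the Pythagorean identity conclude the proof. ∎

## 5 Conclusions and Future Work

For the random decoders studied here, the splitting variable of [13] has a statistical role. With the coupling (2.5) and the latent radius $\sqrt q$, the alternating scheme returns the posterior mean asymptotically. The decoder is reused unchanged across inverse problems, and only scalar parameters depend on $A$ and $\sigma$.

**Beyond Assumption 2.** Condition (2.1) says that $(1-u)\xi'(u)/[u(\rho-\xi(u))]$ has negative derivative. If this function increases somewhere, (2.3) has several solutions for some low-noise interpolation problem. We make no claim in that regime.

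**Trained decoders.** Arbitrary operators are tractable here because the decoder is isotropic in image space, so that only the spectrum of $A$ matters. Trained convolutional decoders lack this symmetry, and our results do not cover them. Nor do they cover acceleration by an encoder.

## Appendix A. Properties of the Schedule

### A.1 Proof of Lemma 1

Let $0<r\le t<\sqrt r<1$, and put $\kappa=-T'(U)/T(U)$, so that $\kappa\le1/U$. Strict convexity gives $U>\xi'(t)(1-2t+r)$. Also $t(1-2t+r)-\nu=(t-r)(1-t)\ge0$. Hence
$$tU>\nu\xi'(t).\tag{A.1}$$
We claim that
$$\sigma_1:=\nu\Big[\frac{\xi''(r)}{\xi'(r)}+\kappa\xi'(r)\Big]<1,\qquad\sigma_2:=\frac{t\nu}r\Big[\frac{\xi''(t)}{\xi'(t)}+\kappa\xi'(t)\Big]<1.\tag{A.2}$$
By (A.1), $\nu/U$ decreases in $t$, and so does $\nu$. The first inequality thus reduces to the case $t=r$, where it follows from (2.1). For the second, convexity and (A.1) give
$$\frac{\xi'(t)}U-\frac{\xi'(t)}{\rho-\xi(t)}=\frac{\xi'(t)}U\cdot\frac{\xi(t)-\xi(r)}{\rho-\xi(t)}\le\frac{t-r}{\nu(1-t)}=\frac r{t\nu}-\frac1{t(1-t)}.$$
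Combining this with (2.1) at $u=t$ proves the claim.

Let $\Psi(r,t)=t^2\xi'(r)/[\nu\xi'(t)^2T(U)]$. By (2.1), $\Psi(r,r)$ has positive derivative. It increases from $0$ to $\infty$ on $(0,1)$, which defines $q$. Next,
$$\partial_t\log\Psi=\frac{2r}{t\nu}(1-\sigma_2)>0,$$
and $\Psi\to\infty$ as $t\to\sqrt r$. This defines $t(r)$ for $r\le q$.

In the variables $a=\sqrt r$ and $\alpha=t/a$, the function $\Psi$ is smooth up to $a=0$. There it equals $\alpha^2/[(1-\alpha^2)c_1T(\rho)]$. The implicit function theorem gives the smoothness claims, and (A.1) gives $\gamma^2>0$. ∎

### A.2 A uniform neighborhood of the schedule

From now on, $\xi'$ and $\xi''$ without an argument are evaluated at $r$, and $\gamma=\gamma(r)$. The *tube* is the set of triples $(t,Q,\lambda)$ whose normalized value $\pi$ is within $\eta$ of the *center* $\bar\pi(r)$. For such a triple put
$$\chi=\sqrt{\frac\nu{\xi'Q}},\qquad\Lambda=\gamma^2+\chi\xi',\qquad Q_0=\int\frac{s(1+sU)}{(1+s\Lambda)^2}\,d\mu.$$
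For $\theta>0$ put
$$\psi(\theta)=\lambda-\frac1\theta-\theta\xi''Q+\xi'\,T(\gamma^2+\theta\xi'),$$
$$\psi_b(\theta)=\psi(\theta)+\frac1\theta-\frac\nu r\left[\xi''(t)T(U)+\xi'(t)^2\int\frac{s^2\,d\mu}{(1+sU)(1+s\gamma^2+s\theta\xi')}\right].$$

**Lemma 7.** *There are $\eta,\zeta,\epsilon>0$ such that the following holds for all $r\in(0,q]$, with $\theta_r=(1+\epsilon)\chi(r)$.*

*(a) The center is the only point of the tube that solves*
$$Q=Q_0,\qquad t=\chi\xi'(t)T(\Lambda),\qquad\psi(\chi)=0.\tag{A.3}$$

*(b) Throughout the tube, $\psi'(\chi)>0$ and $\sqrt r\,\psi(\theta_r)\ge2\zeta$.*

*(c) At the center, $\sqrt r\,\psi_b(\theta_r)\ge2\zeta$.*

*Proof.* The center solves (A.3) by (3.1). The last equation determines $\lambda$ from $(t,Q)$. The first two are equivalent to $E_1=E_2=0$, where
$$E_1=\log\frac{t^2\xi'Q_0}{\nu\xi'(t)^2T(\Lambda)^2},\qquad E_2=\log\frac{\chi^2\xi'Q_0}\nu.$$
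Both functions are smooth in $(a,\alpha,\chi/a)$ up to $a=0$.

By Cauchy–Schwarz, $T(\Lambda)^2\le Q_0T(U)$, with equality when $\Lambda=U$. Thus $E_1-\log\Psi$ is nonnegative and vanishes at the center, so its gradient vanishes there too. At the center, $E_1$ therefore has positive derivative in $\alpha$ and zero derivative in $\chi/a$. The function $E_2$ has positive derivative in $\chi/a$, because $\chi/(1+s\gamma^2+s\chi\xi')$ is increasing in $\chi$. The Jacobian is invertible for every $a\in[0,\sqrt q]$, and compactness gives (a).

At the center, (3.1) yields
$$\psi(\chi)=0,\qquad\chi^2\psi'(\chi)=1-\sigma_1,\qquad\chi\psi_b(\chi)=1-\sigma_2.$$
The last two numbers are positive by (A.2), and they tend to 1 as $r\to0$. The functions $a\psi$ and $a\psi_b$ are smooth in $(a,\pi,\theta/a)$ up to $a=0$. Choosing first $\epsilon$, then $\zeta$ and $\eta$, gives (b) and (c). ∎

## Appendix B. A Gaussian Comparison

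**Lemma 8.** *Let $\mathcal S$ be a centered sphere of squared radius $\nu_0\le1$ in dimension at most $l$, and let $d\le Cl$. Let $\Xi_1,\dots,\Xi_d$ be i.i.d. continuous centered Gaussian fields on $\mathcal S$ with constant variance $v_0$. Let $\Gamma$ be an independent continuous centered Gaussian field with variance at most $C/l$. Suppose that*
$$\mathbb E(\Xi_i(h)-\Xi_i(h'))^2\le k\|h-h'\|^2,\qquad\mathbb E(\Gamma(h)-\Gamma(h'))^2\le\frac{k_0}l\|h-h'\|^2.$$
*Let $\Pi$ be an orthogonal projection of $\mathbb R^d$ of corank at most one. Let $\|\tilde y\|^2\le Cl$ and $w_i,v_0,k,k_0\in[0,C]$. For fixed $\theta,\delta>0$, it is overwhelmingly likely, uniformly in these data, that*
$$\min_{h\in\mathcal S}\Big\{\frac1l\sum_i\big(\tilde y_i-\sqrt{w_i}\,(\Pi\Xi(h))_i\big)^2+2\Gamma(h)\Big\}\ge\frac1l\sum_i\frac{\tilde y_i^2+w_iv_0}{1+\theta kw_i}-\frac{\nu_0}\theta-\theta k_0-\delta.$$

*Proof.* For $u\in\mathbb R^d$ write $\tilde u=\Pi(\sqrt{w_i}\,u_i)_i$. The left side is at least
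$$\min_h\max_{\|u\|\le C'\sqrt l}\Big\{\frac{2\langle u,\tilde y\rangle-\|u\|^2-2\langle\tilde u,\Xi(h)\rangle}l+2\Gamma(h)\Big\}.$$
Take independent standard Gaussians $e_0\in\mathbb R$ and $e\in\mathbb R^d$, and a further copy $\Xi_0$ of the field. Compare the processes
$$-\langle\tilde u,\Xi(h)\rangle+\sqrt{v_0}\,\|\tilde u\|e_0\qquad\text{and}\qquad\sqrt{v_0}\,\langle\tilde u,e\rangle+\|\tilde u\|\,\Xi_0(h).$$
The first covariance minus the second is
$$\big(\|\tilde u\|\|\tilde u'\|-\langle\tilde u,\tilde u'\rangle\big)\big(v_0-\mathbb E\,\Xi_0(h)\Xi_0(h')\big).$$
This is nonnegative and vanishes for $h=h'$. Under these conditions, Gordon's theorem [14] states that the min-max of the first process stochastically dominates that of the second, after any common deterministic shift. We apply it conditionally on $\Gamma$. The term containing $e_0$ is negligible.

In the second problem choose $u_i=(\tilde y_i+\sqrt{v_0w_i}\,e_i)/(1+\theta kw_i)$, which is admissible with overwhelming probability. Dropping $\Pi$ in $\langle\tilde u,e\rangle/l$ has a negligible effect, because $I-\Pi$ has rank at most one.

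Given $e$, compare $\|\tilde u\|\Xi_0/l+\Gamma$ with a linear Gaussian process by the Sudakov–Fernique inequality. Together with Gaussian concentration [6], this shows that twice its minimum is, up to an arbitrarily small error, at least
$$-2\sqrt{\nu_0\big(k\|\tilde u\|^2/l+k_0\big)}\ \ge\ -\frac{\nu_0}\theta-\theta k_0-\frac{\theta k}l\sum_iw_iu_i^2.$$
The terms containing $u$ now sum to $l^{-1}\sum_i(\tilde y_i+\sqrt{v_0w_i}\,e_i)^2/(1+\theta kw_i)$. This concentrates around the claimed sum. ∎

## Appendix C. Proof of Proposition 2

Fix $r$ and $z^*$. Constants may now depend on $r$, and all estimates are uniform over the tube. On $\mathcal E$ we have $\|H\|\le C_0$ everywhere on $S_r$, for a large constant $C_0$. Call a critical point *bad* if its parameters lie in the tube, $\|H\|\le C_0$, and some conclusion of the proposition fails. It suffices to show that the expected number of bad points is exponentially small.

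### C.1 The local Gaussian structure

At a point $z\in S_r$ with overlap $t$, set
$$\varsigma=\sqrt{\nu/r},\qquad b=\frac{z^*-tz/r}\varsigma,\qquad v=z-tz^*,\qquad\mathcal V=\{z,z^*\}^\perp.$$
Then $b$ is a unit vector, and the tangent space is $\mathbb Rb\oplus\mathcal V$. Consider the i.i.d. Gaussian vectors
$$Z_i=(K_i,n_i,B_i,C_i,D_i)=\big(x_i^*-G_i(z),\ n_i,\ \partial_bG_i(z),\ \partial_b^2G_i(z),\ \partial_vG_i(z)\big).$$
Differentiating the covariance of $G_i$ gives
$$\mathbb EK^2=U,\qquad\mathbb EKB=\varsigma\xi'(t),\qquad\mathbb EKC=\varsigma^2\xi''(t),\qquad\mathbb EB^2=\xi',$$
$$\mathbb EKD=-\nu\xi',\qquad\mathbb EBD=-t\varsigma\xi',\qquad\mathbb ECD=0,\qquad\mathbb ED^2=\nu\xi'+\nu^2\xi''.$$
The variables $R_i=\sqrt{s_i}K_i+n_i$ and $g_i$ are linear in $Z_i$.

For tangent vectors $h,h'$, the covariance of $\nabla^2G_i[h,h]$ and $\nabla^2G_i[h',h']$ is $2\xi''\langle h,h'\rangle^2$. Write $h=h_bb+h_{\mathcal V}$. The following three objects are uncorrelated, hence independent:

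- the vector $Z_i$;
- the gradient $X_i=\nabla_{\mathcal V}G_i(z)\sim\mathcal N(0,\xi'I)$;
- the form $M_i(h)=\nabla^2G_i[h,h]-h_b^2C_i$.

Let $L=l^{-1}\sum_ig_iB_i=-\partial_bf$. When $L=0$, we have $\partial_vf=-\lambda\nu$, that is,
$$\lambda=\frac1{l\nu}\sum_ig_iD_i.\tag{C.1}$$
Given $Z=(Z_i)_i$, the vector $\nabla_{\mathcal V}f$ has law $\mathcal N(0,\xi'Q\,I/l)$. Conditioning it to vanish replaces the matrix $X$ with rows $X_i$ by $\Pi\tilde X$. Here $\tilde X$ is an unconditioned copy and $\Pi$ projects onto $g^\perp$. Write $\mathbb E_Z$ and $\mathbb P_Z$ for the law given $Z$ and $\nabla_{\mathcal V}f=0$.

### C.2 The Kac–Rice formula

For a smooth nondegenerate Gaussian field, the expected number of zeros with a given local property is the integral of a product. Its factors are the density of the field at zero and the conditional expectation of the absolute Jacobian on that property [3, Theorems 6.2 and 6.4]. We apply this to
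$$(z,R)\longmapsto\Big(R-R(z),\ -\frac1l\sum_ig_i(R)\,\nabla_{S_r}G_i(z)\Big).$$
This field is nondegenerate where $g\ne0$, because $R(z)$ contains independent noise. Its zeros correspond to critical points of $f$, and its absolute Jacobian there is $|\det H|$.

The slice of $S_r$ with overlap in $dt$ has measure $e^{o(l)}(2\pi e\nu/l)^{l/2}dt$. Multiplying by the density of $\nabla_{\mathcal V}f$ at zero gives $e^{o(l)}(e\chi^2)^{l/2}dt$. Hence
$$\mathbb E\#\{\text{bad}\}\le e^{o(l)}\int\mathbb E\Big[\delta_0(L)\,(e\chi^2)^{l/2}\,\mathbb E_Z\big(|\det H|\,1_{\rm bad}\big)\Big]dt.\tag{C.2}$$
The notation $\mathbb E[\delta_0(L)\,\Omega]$ means $\mathbb E[p_{L|R}(0)\,\mathbb E(\Omega\mid R,L=0)]$.

### C.3 The determinant

With $w=s/(1+\gamma^2s)$, let
$$\Phi(\theta)=-\log\theta-1+\lambda\theta-\tfrac12\xi''Q\theta^2+\int\log(1+\theta\xi'w)\,d\mu,$$
so that $\Phi'=\psi$. We claim that in the tube
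$$\Big(\mathbb E_Z\,|\det H|^2\,1_{\|H\|\le C_0}\Big)^{1/2}\le e^{l\Phi(\chi)+o(l)}.\tag{C.3}$$

The $\mathcal V$-block of $H$ differs by rank at most two from
$$H^\circ=\frac1l\tilde X^T\operatorname{diag}(w_i)\tilde X+M+\lambda I,$$
where $M$ is an independent GOE matrix with off-diagonal variance $\xi''Q/l$. The spectral law of $H^\circ$ converges to the free convolution $\mathfrak m$ of a weighted Marchenko–Pastur law and a shifted semicircle law [2, 20]. Additivity of R-transforms says that $\mathfrak s(u)=\int(x+u)^{-1}d\mathfrak m(x)$ satisfies
$$\psi(\mathfrak s(u))=-u\qquad\text{for large }u.$$

Lemma 8, applied with $\tilde y=0$ and $\Pi=I$, gives $H^\circ\succeq(\psi(\theta_r)-o(1))I$. By Lemma 7(b), $\mathfrak m$ is supported in some interval $[c,C_0]$ with $c>0$, after enlarging $C_0$ if necessary. By analyticity, the identity above holds for all $u\ge0$.

The functions $\int\log(x+u)\,d\mathfrak m$ and $\Phi(\mathfrak s(u))+u\mathfrak s(u)$ both have derivative $\mathfrak s(u)$. Both equal $\log u+o(1)$ at infinity. Thus $\int\log x\,d\mathfrak m=\Phi(\mathfrak s(0))$.

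The function $\theta^2\psi'(\theta)$ is decreasing, so $\{\psi'\ge0\}$ is an interval on which $\Phi$ is convex. This interval contains $\chi$, by Lemma 7(b). It also contains $\mathfrak s(0)$, because $\psi$ increases on $(0,\mathfrak s(0)]$. Since $\psi(\mathfrak s(0))=0$, we conclude that
$$\int\log x\,d\mathfrak m\le\Phi(\chi).$$

Let $\ell(x)$ be $\log|x|$ truncated to $[\log c,\log C_0]$. When $\|H\|\le C_0$, interlacing gives $\log|\det H|\le\operatorname{tr}\ell(H^\circ)+O(1)$. On the set $\|\tilde X\|\le C'\sqrt l$, this trace is an $O(1)$-Lipschitz function of the underlying standard Gaussians. The complement has probability at most $e^{-C''l}$, where $C''\to\infty$ with $C'$ [8], while the trace is always $O(l)$. Gaussian concentration, applied to a Lipschitz extension, proves (C.3). Uniformity in the tube follows from the Lipschitz dependence on $(Q,\lambda)$.

### C.4 The weight is a probability density

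For fixed $t$ and $\chi_0>0$, define a new law $\mathbb P^{\chi_0}$ of $Z$ by the linear equations
$$Z_i=Z_i^0+\frac{\chi_0}\nu\,g_i(Z_i)\,\mathbb E[Z_i^0D_i^0],\tag{C.4}$$
where the $Z_i^0$ have the original law. Since $\mathbb EKD=-\nu\xi'$, the map $Z_i\mapsto Z_i^0$ has determinant $1+\chi_0\xi'w_i$ on the support of that law. A Gaussian change of variables gives
$$\frac{d\mathbb P^{\chi_0}}{d\mathbb P}=\prod_i(1+\chi_0\xi'w_i)\exp\Big\{\frac{\chi_0}\nu g_iD_i-\frac{\chi_0^2}{2}\Big(\frac{\xi'}\nu+\xi''\Big)g_i^2\Big\}.$$
Now use (C.1) and $\chi^2\xi'Q=\nu$. If $L=0$, the parameters lie in the tube and $|\chi-\chi_0|\le1/l$, this density equals
$$(e\chi^2)^{l/2}\,e^{l\Phi(\chi)+o(l)}.$$
This is exactly the weight produced by (C.2) and (C.3). Cover the range of $\chi$ by $O(l)$ intervals and apply Cauchy–Schwarz under $\mathbb E_Z$. We obtain
$$\mathbb E\#\{\text{bad}\}\le e^{o(l)}\sup_{t,\chi_0}\mathbb E^{\chi_0}\Big[\delta_0(L)\,1_{\rm tube}\,1_{|\chi-\chi_0|\le1/l}\,\mathbb P_Z(\text{bad})^{1/2}\Big].\tag{C.5}$$

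### C.5 Bad points are unlikely under the new law

Under $\mathbb P^{\chi_0}$ the $Z_i$ are independent Gaussian vectors with bounded covariances. Consider finitely many averages $l^{-1}\sum_i\mathcal Q_i(Z_i)$ of bounded quadratic forms. With overwhelming probability, they are all within any fixed $\delta'$ of their means.

This remains true under the factor $\delta_0(L)$. Given $R$, the vector $Z$ is Gaussian and $L$ is linear in it. The conditional variance of $L$ is of order $1/l$, because $Q$ is of order one in the tube and
$$\operatorname{Var}(B_i\mid R_i)=\operatorname{Var}(B_i^0\mid R_i^0)\ge\frac{\xi'}{1+s_iU}.$$
There are two cases.

- If $|\mathbb E(L\mid R)|>\delta''$, the density $p_{L|R}(0)$ is exponentially small.
- Otherwise the density is $O(\sqrt l)$, and $|L|\le2\delta''$ with overwhelming probability. Conditioning on $L=0$ subtracts from $Z$ the product of $L$ and a vector of norm $O(\sqrt l)$. This changes each average by $O(\delta'')$.

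Up to an exponentially small term in (C.5), we may therefore assume that all the averages used below, including $L=0$, are as close to their means as we wish.

Solving (C.4), with $\Lambda$ evaluated at $\chi_0$, gives
$$g_i=\frac{\sqrt{s_i}\,(\sqrt{s_i}K_i^0+n_i)}{1+s_i\Lambda}.$$
Up to $o(1)$, the means of $Q$, of $L$ and of the right side of (C.1) are respectively
$$Q_0,\qquad\varsigma\Big(\xi'(t)T(\Lambda)-\frac{t\chi\xi'Q_0}\nu\Big),\qquad-\xi'T(\Lambda)+\chi Q_0\Big(\frac{\xi'}\nu+\xi''\Big).$$
Since $\chi^2\xi'Q=\nu$, the equations (A.3) hold to any prescribed accuracy. By Lemma 7(a) and compactness, the parameters are then as close to the center as we wish.

At the center put $p_i=s_i/(1+s_iU)$. Equations (C.4) and (3.1) give
$$B_i=B_i^0-\varsigma\xi'(t)g_i,\qquad C_i=C_i^0,\qquad x_i^*-x_i(z)=K_i^0-Ug_i.$$
Consequently
$$\mathbb EB_i^2=\xi'-\varsigma^2\xi'(t)^2p_i,\qquad\mathbb Eg_iC_i=\varsigma^2\xi''(t)p_i,\tag{C.6}$$
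$$\mathbb E(x_i^*-x_i(z))^2=\frac U{1+s_iU},\qquad\mathbb E\frac{R_i^2}{1+\gamma^2s_i}=1-\chi\xi'p_i.$$
These means depend continuously on $(t,\chi_0)$, uniformly in $i$. The last two identities prove (3.2), since $\chi\xi'T(U)=\nu/\chi$.

It remains to bound the Hessian under $\mathbb P_Z$. For a unit tangent vector $h$,
$$H[h,h]=\frac1l\sum_iw_i\big(h_bB_i+(\Pi\tilde Xh_{\mathcal V})_i\big)^2-\frac1l\sum_ig_iM_i(h)+\lambda-\frac{h_b^2}l\sum_ig_iC_i.$$
Fix $h_b$, and apply Lemma 8 with
$$\tilde y_i=\sqrt{w_i}\,h_bB_i,\qquad\Xi_i=-\langle\tilde X_i,h_{\mathcal V}\rangle,\qquad\Gamma=-\frac1{2l}\sum_ig_iM_i(h).$$
Its parameters are $\nu_0=1-h_b^2$, $v_0=\xi'\nu_0$, $k=\xi'$ and $k_0=\xi''Q$. The value of $k_0$ follows from
$$\mathbb E(M_i(h)-M_i(h'))^2=4\xi''(1-\langle h,h'\rangle^2)\le4\xi''\|h-h'\|^2.$$
Taking $\theta=\theta_r$ and using (C.6), we get, with overwhelming probability and up to an arbitrarily small error,
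$$H[h,h]\ge h_b^2\,\psi_b(\theta_r)+(1-h_b^2)\,\psi(\theta_r).$$
When $\|H\|\le C_0$, a finite net makes this bound uniform in $h_b$. Parts (b) and (c) of Lemma 7 give $\sqrt r\,H\succeq\zeta I$.

Thus $\mathbb P_Z(\text{bad})\le e^{-cl}$ for all remaining $Z$, and the right side of (C.5) is exponentially small. Markov's inequality completes the proof. ∎
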